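# Witnessing subsystems for Markov chains with low tree width: exact width thresholds and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem of a Markov chain is a set of states within which the goal is already reached with a prescribed probability. Jantsch, Piribauer and Baier showed that finding a smallest one is NP-hard for chains of directed path-partition width (dppw) 6. This paper determines the width at which hardness begins. If all initial states lie in the root block, the problem is in P for directed tree partitions of width 2 and strongly NP-complete for dppw 3. Hardness holds even for acyclic chains with one initial state, transition probabilities in $\{1/4,1/2,1\}$ and threshold $1/2$. For arbitrary initial distributions and probabilities given in binary, the problem is in P at width 1 and NP-complete at width 2. In this setting it is also NP-complete when the underlying undirected graph is a tree. Finally, for Markov chains of bounded undirected tree width and every fixed $\eta>0$, a polynomial-time algorithm is given that finds a witness for the unrelaxed threshold with at most $1+\eta$ times the optimal number of states.

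## 1 Introduction

When a model checker reports that a probabilistic system reaches its goal with probability at least $\lambda$, one would like to see which part of the system is responsible. A single execution rarely carries enough probability for this. A *witnessing subsystem*, or critical subsystem, is a set of states such that the executions confined to it already have total probability at least $\lambda$ [1, 9, 11, 17]. The smaller the set, the more it explains. The *witness problem* asks whether there is one with at most $k$ states.

Funke, Jantsch and Baier [9] proved that this problem is NP-complete for acyclic discrete-time Markov chains (DTMCs), and gave a polynomial-time algorithm for DTMCs that are directed trees. Small tree width speeds up several other tasks in probabilistic verification [3, 6], so one might expect their algorithm to extend to tree-like systems. Jantsch, Piribauer and Baier [12] showed that it does not, unless P = NP. They introduced the directed tree-partition width (dtpw) and the directed path-partition width (dppw), and their main theorem states that the witness problem is NP-hard for DTMCs with dppw 6. To the best of our knowledge, no smaller width was known to be hard.

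That theorem leaves three questions. First, it says nothing about widths 2 to 5. Second, its hard instances contain cycles and probabilities with exponentially large denominators, so it does not exclude a pseudo-polynomial algorithm. Third, it does not say whether bounded width helps when a nearly minimal witness is enough.

**Contributions.** Call a directed tree partition *rooted* if its root block contains all initial states. The hard instances and the algorithm of [12] use partitions of this kind.

- The witness problem is in P for DTMCs that have a rooted directed tree partition of width 2, and for DTMCs with dtpw 1 and any initial distribution. The partition need not be given (Section 3).
- Both bounds are tight unless P = NP (Section 4). The problem is strongly NP-complete for acyclic DTMCs with one initial state and dppw at most 3. With several initial states and binary probabilities it is NP-complete for dppw at most 2, both for acyclic DTMCs and for DTMCs whose underlying undirected graph is a tree.
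- For DTMCs of bounded undirected tree width, and hence for bounded dtpw, the size of a minimal witness has a polynomial-time approximation scheme that does not relax the threshold (Section 5).

The first two items give the following classification, for tree partitions and for path partitions.

| | width 1 | width 2 | every fixed width $\ge 3$ |
|---|---|---|---|
| rooted partition | P | P | strongly NP-complete |
| any initial distribution | P | NP-complete | strongly NP-complete |

Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

**Markov chains.** As in [12], a DTMC is a triple $\mathcal M=(S,P,\iota)$ with a sub-stochastic transition matrix $P$ and a sub-stochastic initial vector $\iota$. All numbers are rational and written in binary. A state $s$ is *initial* if $\iota(s)>0$. The underlying graph has an edge $s\to t$ whenever $P(s,t)>0$. A set $\mathrm{Goal}$ of states without outgoing edges is given. A *goal path* is a path $s_0\dots s_r$ with $s_r\in\mathrm{Goal}$, and its probability is $\iota(s_0)\prod_{i<r}P(s_i,s_{i+1})$.

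**Witnessing subsystems.** For $T\subseteq S$, let $f(T)$ be the total probability of the goal paths that lie entirely in $T$. This is the reachability probability of the subsystem induced by $T$, and it is monotone in $T$. The set $T$ is a *witness* for $\lambda$ if $f(T)\ge\lambda$. Subsystems in [12] may also omit edges, but doing so never increases the probability. The *witness problem* asks, given $\mathcal M$, $k$ and $\lambda$, whether there is a witness with at most $k$ states. It is in NP, since $f(T)$ is obtained by solving a linear system.

**Partitions and width.** A *directed tree partition* [12] partitions the vertices of a graph into blocks that form the nodes of a rooted tree. Every edge must stay inside a block or lead from a block to one of its children, and every block except the root must be entered by some edge. Its *width* is the size of its largest block. The least possible width is dtpw, and dppw is the least width when the tree must be a path starting at the root.

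*Components* and *tree width* always refer to the underlying undirected graph. Tree width is at most $2\,\mathrm{dtpw}-1$, as one can use the union of each block with its parent as a bag. If a DTMC has a single initial state, deleting the unreachable states turns any directed tree partition into a rooted one.

## 3 Directed tree partitions of width one and two

Computing dtpw is NP-hard [12]. For fixed width, however, a partition can be found by a recursion on separators in the style of Arnborg, Corneil and Proskurowski [2].

**Lemma 1.** *Fix $w$. Given a directed graph and a vertex set $I$, one can compute in polynomial time a directed tree partition of width at most $w$ whose root block contains $I$, if one exists.*

Fix a directed tree partition of $\mathcal M$. Keeping its tree, remove the outgoing edges of all states that cannot reach Goal. Then $\mathbf I-P_{D,D}$ is invertible for each $D\subseteq S$, where subscripts denote submatrices.

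Like the algorithms in [9, 12], we use dynamic programming along the tree. Our table is indexed by the probability mass that enters a block. Let $\mathrm{cl}(B)$ be the union of a block $B$ and its descendants. For a nonnegative row vector $\theta$ on $B$, let $V(B,\theta,j)$ be the maximum of $f(T)$ over $T\subseteq \mathrm{cl}(B)$ with $|T|\le j$, computed with $\theta$ in place of $\iota|_B$.

If $D\subseteq B$ is the selected part of $B$, the expected numbers of visits to its states are $\theta_D=\theta|_D(\mathbf I-P_{D,D})^{-1}$. A goal path that starts in $B$ either ends there or leaves for good into one of the children $B_1,\dots,B_r$. Therefore

$$V(B,\theta,j)=\max_{\substack{D\subseteq B\\ |D|+j_1+\dots+j_r\le j}}\Big(\sum_{s\in D\cap \mathrm{Goal}}\theta_D(s)+\sum_{c=1}^r V\big(B_c,\ \theta_DP_{D,B_c}+\iota|_{B_c},\ j_c\big)\Big).\tag{1}$$

In general, exponentially many vectors $\theta$ can occur. In a rooted partition of width 2, however, a proper subset of a block has at most one state. The vector it passes on is then independent of $\theta$ up to scaling. This keeps the table small.

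**Theorem 2.** *The witness problem is in P for*

1. *DTMCs that have a rooted directed tree partition of width at most 2, and hence for DTMCs with one initial state and $\mathrm{dtpw}\le2$;*
2. *DTMCs with $\mathrm{dtpw}=1$ and an arbitrary initial distribution.*

## 4 Hardness of the witness problem for DTMCs of width three and two

The reduction in [12] starts from the partition problem and reads the layers of a DTMC as factors of a matrix product. We keep both ideas. Width 6 arises there because two alternative $3\times3$ matrices are placed side by side, and cycles force a subsystem to take exactly one of them.

Here the alternatives are placed one after another, and the graph does nothing to make them exclusive. Exclusiveness is enforced by the objective function of an intermediate problem.

**Definition 3 (Fixed-size half-product problem).** The input consists of positive integers $a_i,b_i,c_i$ for $1\le i\le m$, and positive integers $n\le m$ and $\Theta$, all in binary. The question is whether some $X\subseteq[m]=\{1,\dots,m\}$ with $|X|=n$ satisfies

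$$Q(X):=\sum_{i\in X}c_i+\sum_{i,j\in X,\ i<j}a_ib_j\ \ge\ \Theta .$$

Quadratic functions with coefficients of the form $a_ib_j$ for $i<j$ are called half-products. Badics and Boros [4] proved that their unconstrained minimization is NP-complete. We need maximization with positive coefficients, because adding a state never lowers a probability. The difficulty then has to come from the cardinality constraint.

### 4.1 Hardness of the fixed-size half-product problem

Each number of a partition instance is represented by two consecutive indices, one for each sign. The largest terms of $Q$ force the $r$-th smallest element of $X$ into the $r$-th pair. What then remains of $Q$ is a constant minus half the square of the signed sum.

**Proposition 4.** *The fixed-size half-product problem is NP-complete.*

Fix an instance for the rest of this section. We may assume $\Theta\le Q([m])$, since otherwise the answer is no. Let $H$ be the largest of the numbers $a_i,b_i,c_i$, let $W=(4H^2)^m$, and let $\varepsilon=2^{-e}$ be the largest power of two with $\varepsilon<1/(2W)$. The exponent $e$ is polynomial in the input length. All error estimates use the following immediate fact.

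> $(\ast)$ If a polynomial $p$ has nonnegative coefficients with sum at most $W$, and all its terms have degree greater than $d$, then $0\le p(\varepsilon)<\varepsilon^d/2$.

### 4.2 Hardness for width three and one initial state

We first express $Q$ through a product of $2\times2$ matrices. Define

$$u_i=\frac12\begin{pmatrix}1+\varepsilon b_i\\ 1-\varepsilon b_i\end{pmatrix},\qquad v_i=\big(\varepsilon+\varepsilon^4c_i+\varepsilon^2a_i,\ \ \varepsilon+\varepsilon^4c_i-\varepsilon^2a_i\big),$$

$$F(X)=\frac12\,(1,1)\prod_{i\in X}(\mathbf I+u_iv_i)\begin{pmatrix}1\\1\end{pmatrix},\qquad \tau=(1+\varepsilon)^n+\varepsilon^4\Theta .$$

The product is taken in increasing order of $i$.

**Lemma 5.** *The function $F$ is monotone, and $1<\tau\le F([m])<3/2$. If $|X|=n$, then $F(X)\ge\tau$ if and only if $Q(X)\ge\Theta$.*

#### 4.2.1 Structure of the reduction

The entries of $u_i$ and $v_i$ lie in $(0,1)$ and are multiples of $2^{-\ell}$, where $\ell=4e$. We write their binary digits into the graph, as in the simulation of distributions by fair coins [14]. The construction has a parameter $L$, which is chosen below.

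The DTMC $\mathcal M_3$ has layers numbered $0,\dots,m(2\ell+L+1)$. Layer $t$ contains two states $x_t$ and $y_t$. The paths $x_0x_1\dots$ and $y_0y_1\dots$ are the *tracks*. A layer whose number is a multiple of $2\ell+L+1$ is *separating* and contains no other state. The $i$-th gap between separating layers holds *lane $i$*, which has one state per layer:

$$p_\ell\to\dots\to p_1\to z_1\to\dots\to z_L\to q_1\to\dots\to q_\ell .$$

The states $z_1,\dots,z_L$ form the *core* of the lane. The step from the layer of $z_j$ to that of $z_{j+1}$ is called *idle*. In an idle step, the lane edge and both track edges have probability 1. The other edges are as follows.

- All remaining track edges have probability $1/2$.
- The edge $z_L\to q_1$ has probability $1/2$. All remaining lane edges have probability $1/4$.
- The $x$-state in the layer before $p_j$ has an edge of probability $1/2$ to $p_j$ if the $j$-th binary digit of the first entry of $u_i$ is 1. The $y$-state is treated likewise, using the second entry.
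- The state $q_j$ has an edge of probability $1/4$ to the $x$-state of the next layer if the $j$-th binary digit of the first entry of $v_i$ is 1. The $y$-state is again treated likewise.
- A unique initial state $s_0$, with $\iota(s_0)=1$, moves to $x_0$ and $y_0$ with probability $1/2$ each. Both states of the last layer move to a unique goal state with probability 1.

The outgoing probabilities of each state sum to at most 1. The chain is acyclic, and the layers, together with singleton blocks for $s_0$ and the goal, form a directed path partition of width 3.

Let $\kappa=2^{-(2\ell+2)m}$. For $X\subseteq[m]$, let $T_X$ consist of all states outside the cores and of the cores of the lanes in $X$.

**Lemma 6.** *For every $X\subseteq[m]$ we have $f(T_X)=\kappa F(X)$.*

The threshold is $\lambda_0=\kappa\tau\in(0,1)$. It is a multiple of $2^{-h}$, where $h=(2\ell+2)m+e(n+4)$ does not depend on $L$. We can therefore set

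$$\Delta=3h+1,\qquad L=2\ell m+\Delta+1,\qquad k_0=|T_\varnothing|+nL .$$

All three numbers are polynomial in the input length. The cores are so long that omitting all states $p_j$ and $q_j$ does not pay for one more core, even with $\Delta$ states to spare.

**Lemma 7.** *If the half-product instance is positive, then $\mathcal M_3$ has a witness for $\lambda_0$ with $k_0$ states. If it is negative, then $\mathcal M_3$ has no witness for $\lambda_0$ with at most $k_0+\Delta$ states.*

#### 4.2.2 Fixing the threshold

The only long number left is $\lambda_0$. To remove it, write $1-\lambda_0=\sum_{j=1}^hd_j2^{-j}$ with $d_j\in\{0,1\}$. Add $\Delta$ new states: a state $s$, which replaces $s_0$ as the initial state, and states $o_j,r_j,r'_j$ for $1\le j\le h$. Their edges are:

- $s\to o_1$, $s\to r_1$ and $r_j\to r_{j+1}$ for $j<h$, with probability $1/2$;
- $r_j\to r'_j$ with probability $1/2$, whenever $d_j=1$;
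- $o_j\to o_{j+1}$ and $r'_j\to r'_{j+1}$ for $j<h$, and $o_h\to s_0$, with probability 1.

The state $r'_h$ becomes a second goal. The new chain is acyclic, and the blocks $\{s\}$ and $\{o_j,r_j,r'_j\}$ extend the path partition.

From $r_1$, the goal $r'_h$ is reached with probability $1-\lambda_0$. So a subsystem whose part in $\mathcal M_3$ is $T$ has probability at most $(1-\lambda_0)/2+f(T)/2$, with equality if it contains all new states. By Lemma 7, there is a witness for $1/2$ with at most $k_0+\Delta$ states exactly if the half-product instance is positive. With Proposition 4 this proves:

**Theorem 8.** *The witness problem is NP-complete for acyclic DTMCs with $\mathrm{dppw}\le3$, one initial state of initial probability 1, and nonzero transition probabilities in $\{1/4,1/2,1\}$. This remains true under either one of the following further restrictions:*

1. *there is only one goal state;*
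2. *there are two goal states and $\lambda=1/2$.*

*By the second case, the problem is strongly NP-complete.*

### 4.3 Hardness for width two and several initial states

If probability mass may start and end anywhere along the chain, one track is enough. Put

$$\alpha_i=\varepsilon^2a_i,\qquad \beta_i=\varepsilon^2b_i,\qquad \mu_i=\varepsilon-\beta_i,\qquad \nu_i=\varepsilon+\varepsilon^5c_i-\alpha_i .$$

These numbers lie in $(0,2\varepsilon)$. The DTMC $\mathcal M_2$ has states $x_i,x'_i,z_i,g_i$ for $1\le i\le m$. Its goal states are $g_1,\dots,g_m$ and $x'_m$. The nonzero probabilities are

$$\iota(x_1)=\tfrac12,\qquad P(x_i,x'_i)=\tfrac12,\qquad P(x'_i,x_{i+1})=1\quad(i<m),$$

$$\iota(z_i)=2^{-i}\mu_i,\qquad P(x_i,z_i)=\beta_i,\qquad P(z_i,x'_i)=\tfrac12\alpha_i,\qquad P(z_i,g_i)=2^{i-m-1}\nu_i .$$

Since $\varepsilon<1/8$, this is sub-stochastic. The chain is acyclic. Its *track* is the path $x_1x'_1\dots x_mx'_m$, and the blocks $\{x_1,z_1\},\{x'_1,g_1\},\{x_2,z_2\},\dots$ form a directed path partition of width 2.

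A variant $\mathcal M'_2$ is obtained by two changes for each $i$. Replace the edge $z_i\to x'_i$ by an edge $z_i\to x_i$ of probability $\alpha_i/(1+\alpha_i\beta_i)$, and divide $P(z_i,g_i)$ by $1+\alpha_i\beta_i$. The same blocks form a directed path partition of $\mathcal M'_2$. Its undirected graph is the track with a path $x_i - z_i - g_i$ attached at each $x_i$, which is a tree.

**Lemma 9.** *Let $\lambda=2^{-m-1}(1+n\varepsilon^2+\varepsilon^6\Theta)$. Each of $\mathcal M_2$ and $\mathcal M'_2$ has a witness for $\lambda$ with at most $2m+2n$ states if and only if the half-product instance is positive.*

Together with Proposition 4, this gives:

**Theorem 10.** *With arbitrary initial distributions and probabilities in binary, the witness problem is NP-complete for each of the following classes:*

1. *acyclic DTMCs with $\mathrm{dppw}\le2$;*
2. *DTMCs with $\mathrm{dppw}\le2$ whose underlying undirected graph is a tree of maximum degree 3.*

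The second class has several initial states and edges in both directions, so the tree algorithm of [9] does not apply to it. One can add a new initial state with transition probabilities $\iota$ and increase $k$ by one. This shows that the problem is also NP-complete for DTMCs with one initial state and tree width at most 2.

## 5 An approximation scheme for DTMCs of bounded tree width

Let $\mathcal M$ have $N$ states and tree width at most a constant $w$. We delete the states that cannot reach Goal. We also add an auxiliary source $s_*\notin S$ with transition probabilities $\iota$, which is never counted.

We first approximate the best probability attainable with $k$ states. This alone need not produce a witness, since the result may fall just short of $\lambda$. The second step closes the gap at the cost of a few additional states.

### 5.1 Signatures of partial subsystems

For $R\subseteq S$, let $\partial R$ consist of $s_*$ and the states outside $R$ that are adjacent to $R$. Let $T\subseteq R$, and let $Z\subseteq S$ be a set of *marked* states.

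Consider the following experiment. Start in $u\in\partial R$ and take one step. If this step does not enter $R$, the experiment is discarded. Otherwise it continues until one of the following happens, which occurs almost surely:

- it enters a state $v$ outside $R$, and the outcome is $v$;
- it enters a goal state in $T$, and the outcome is $\top$;
- it enters $R\setminus T$ or draws the missing probability of a non-goal state, and the outcome is $\bot$.

A flag $\varphi\in\{0,1\}$ records whether $T\cap Z$ was visited. The *signature* $\sigma_{R,Z}(T)$ is the vector whose entry $(u,v,\varphi)$ is the probability of outcome $v$ with flag $\varphi$ when starting in $u$. In particular,

$$\sigma_{S,Z}(T)(s_*,\top,1)=f(T)-f(T\setminus Z).\tag{2}$$

Two nonnegative vectors are *$\rho$-close* if each entry of either is at most $\rho$ times the corresponding entry of the other.

A path may pass through $R$ arbitrarily often, so small errors could in principle accumulate. They do not, because the signature also records the probability of failure. The proof uses the forest formula of Freidlin and Wentzell [8]; see [15, 16] for related perturbation bounds.

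**Lemma 11.** *Let $R\subseteq R'\subseteq S$, let $T,T'\subseteq R$ and let $U\subseteq R'\setminus R$. If $\sigma_{R,Z}(T)$ and $\sigma_{R,Z}(T')$ are $\rho$-close, then $\sigma_{R',Z}(T\cup U)$ and $\sigma_{R',Z}(T'\cup U)$ are $\rho^{4|\partial R|+2}$-close.*

The exact algorithm of [12] discards dominated partial subsystems and takes exponential time. Lemma 11 allows us to keep only one partial subsystem per size and rounded signature. This is the classical rounding approach to dynamic programming, as in [10].

**Lemma 12.** *Fix $w$ and $b$. Let $R,E\subseteq S$ with $|\partial R|\le b$, and let $0<\delta\le1$ be rational. In time polynomial in the input length and $1/\delta$, one can compute a family $\mathcal F(R,E,\delta)$ of sets between $E\cap R$ and $R$ with the following property. For every $T$ with $E\cap R\subseteq T\subseteq R$, some member $T'$ has $|T'|=|T|$, and $\sigma_{R,S\setminus E}(T')$ is $(1+\delta)$-close to $\sigma_{R,S\setminus E}(T)$.*

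For $R=S$, equation (2) shows that every $T\supseteq E$ has a representative $T'\in\mathcal F(S,E,\delta)$ with

$$|T'|=|T|\qquad\text{and}\qquad f(T')-f(E)\ \ge\ \frac{f(T)-f(E)}{1+\delta}.\tag{3}$$

Taking $E=\varnothing$ gives:

**Proposition 13.** *For DTMCs of bounded tree width, given $k$ and $\delta\in(0,1]$, one can compute a set $T$ with $|T|\le k$ and $(1+\delta)f(T)\ge\max_{|T'|\le k}f(T')$ in time polynomial in the input length and $1/\delta$.*

### 5.2 An algorithm that meets the threshold exactly

Fix $\eta>0$ and define the constants

$$q=\lceil2/\eta\rceil,\qquad b=q(w+1)+1,\qquad \Gamma=8^{q(4b+2)} .$$

Assume $0<\lambda\le f(S)$, as the other cases are trivial. Let $T^*$ be a minimal witness and let $k=|T^*|$. We use a standard separator property.

**Lemma 14.** *There is a set $K$ of at most $q(w+1)$ states such that every component left after removing $K$ contains at most $k/q$ states of $T^*$.*

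List these components in a fixed order and cut the list into consecutive *regions*, closing a region as soon as it contains more than $k/q$ states of $T^*$. Fewer than $q$ regions are closed. So we obtain regions $R_1,\dots,R_q$, possibly empty, with $|\partial R_j|\le b$ and

$$k_j:=|T^*\cap R_j|\le 2k/q\le\eta k .$$

The algorithm guesses $K$, the cut points, the set $T^*\cap K$ and the numbers $k_j$, which together determine $k$. For each $j$ it also guesses a vector $\sigma_j$ that is 2-close to $\sigma_{R_j,\varnothing}(T^*\cap R_j)$ and whose entries are zero or powers of two.

Call $T\subseteq S$ *admissible* if $T\cap K=T^*\cap K$ and, for all $j$, we have $|T\cap R_j|=k_j$ and $\sigma_{R_j,\varnothing}(T\cap R_j)$ is 4-close to $\sigma_j$. This can be tested from the guess alone.

The key observation is that an important state of an admissible set either belongs to $T^*$, or yields a slightly larger witness with a surplus of probability.

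**Lemma 15.** *If $T$ is admissible and $s\in T\setminus T^*$, then there is a set $T^+\supseteq T^*$ with $|T^+|\le(1+\eta)k$ and*

$$f(T^+)\ \ge\ f(T^*)+\frac{f(T)-f(T\setminus\{s\})}{\Gamma}.$$

A surplus can absorb the rounding error in (3). So if rounding finds no witness, we learn a new state of $T^*$.

**Algorithm 1.** For every guess, start with $E$ equal to the guessed set $T^*\cap K$ and repeat the following steps at most $N+1$ times.

1. If $\mathcal F(S,E,1/(\Gamma^2N))$ contains a witness with at most $(1+\eta)k$ states, record it and go to the next guess.
2. Among the admissible sets $(E\cap K)\cup T_1\cup\dots\cup T_q$ with $T_j\in\mathcal F(R_j,E,1)$, choose a set $T$ that maximizes $f$.
3. Add to $E$ a state $s\in T\setminus E$ that maximizes $f(T)-f(T\setminus\{s\})$.

Abandon the guess if step 2 or step 3 has nothing to choose from. At the end, return the smallest recorded witness.

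**Theorem 16.** *Fix $w$ and $\eta>0$. Given a DTMC of tree width at most $w$ and a threshold $0<\lambda\le f(S)$, Algorithm 1 runs in polynomial time and returns a witness for $\lambda$ with at most $1+\eta$ times as many states as a minimal one.*

The degree of the polynomial depends on $w$ and $\eta$. Any $\eta<1/N$ would give a minimal witness. By Theorem 10, a running time that is also polynomial in $1/\eta$ is therefore impossible, even for $w=1$, unless P = NP.

## 6 Conclusion

The witness problem for DTMCs becomes NP-hard at width 3 for rooted directed tree partitions, and at width 2 for arbitrary initial distributions. Below these widths it is in P. At width 3, hardness needs neither cycles nor large numbers. Bounded tree width nevertheless allows witnesses of nearly minimal size to be computed in polynomial time.

Two cases are not settled here. One is whether hardness at width 2 persists when all numbers are written in unary. The other is the complexity for DTMCs with one initial state whose undirected graph is a tree, when edges may run in both directions. Algorithm 1 also has a large exponent, and it would be useful to know whether its guessing step can be avoided.

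## References

[1] E. Ábrahám, B. Becker, C. Dehnert, N. Jansen, J.-P. Katoen, R. Wimmer. Counterexample generation for discrete-time Markov models: an introductory survey. SFM 2014.

[2] S. Arnborg, D. G. Corneil, A. Proskurowski. Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods 8, 1987.

[3] A. Asadi, K. Chatterjee, A. K. Goharshady, K. Mohammadi, A. Pavlogiannis. Faster algorithms for quantitative analysis of Markov chains and Markov decision processes with small treewidth. arXiv:2004.08828, 2020.

[4] T. Badics, E. Boros. Minimization of half-products. Math. Oper. Res. 23(3), 649–660, 1998.

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. 25, 1996.

[6] K. Chatterjee, J. Łącki. Faster algorithms for Markov decision processes with low treewidth. CAV 2013.

[7] M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.

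[8] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[9] F. Funke, S. Jantsch, C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS 2020. arXiv:1910.10636.

[10] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22, 1975.

[11] S. Jantsch. *Certificates and Witnesses for Probabilistic Model Checking.* Dissertation, TU Dresden, 2022.

[12] S. Jantsch, J. Piribauer, C. Baier. Witnessing subsystems for probabilistic systems with low tree width. GandALF 2021, EPTCS 346, 35–51. Extended version: arXiv:2108.08070.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.

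[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65, 1993.

[16] E. Solan, N. Vieille. Perturbed Markov chains. J. Appl. Probab. 40, 2003.

[17] R. Wimmer, N. Jansen, E. Ábrahám, B. Becker, J.-P. Katoen. Minimal critical subsystems for discrete-time Markov models. TACAS 2012.

## A Proofs for Section 3

**Proof of Lemma 1.** We may assume that the graph $G$ is connected, as otherwise no partition exists. Consider connected vertex sets $C$ that no edge leaves. If $C$ is the whole vertex set, let $\mathrm{in}(C)=I$. Otherwise let $\mathrm{in}(C)$ be the nonempty set of vertices of $C$ with a predecessor outside $C$. Call $C$ *feasible* if $G[C]$ has a directed tree partition of width at most $w$ whose root contains $\mathrm{in}(C)$.

We claim that $C$ is feasible if and only if there is a nonempty set $B$ such that

- $\mathrm{in}(C)\subseteq B\subseteq C$ and $|B|\le w$,
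- no edge leads from $C\setminus B$ to $B$, and
- every component of $G[C\setminus B]$ is feasible.

Given such a $B$, attach the partitions of the components below it. Conversely, let $B$ be the root of a suitable partition of $G[C]$. The first two conditions are clear. A component $C'$ of $G[C\setminus B]$ lies in the subtree of a single child $B'$ of $B$. Since $C'$ is connected, its nonempty intersections with the blocks form a directed tree partition. Its root is $B'\cap C'\supseteq\mathrm{in}(C')$. This proves the claim.

Under the first two conditions, no edge leaves a component $C'$ of $G[C\setminus B]$, and all edges entering it come from $B$. Hence $C'$ is a component of $G-B$. For a graph with $N$ vertices, the recursion thus meets only $O(N^{w+1})$ different sets, and tries $O(N^w)$ choices of $B$ for each. Storing the results gives a polynomial-time algorithm. ∎

**Proof of Theorem 2.** Compute a partition by Lemma 1, taking for $I$ the initial states in case 1 and the empty set in case 2. We must compare $V(B_0,\iota|_{B_0},k)$ with $\lambda$, where $B_0$ is the root. We first determine, from the root downwards, the vectors $\theta$ needed at each block.

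In case 1, $\iota$ vanishes outside the root, so $V(B,a\theta,j)=aV(B,\theta,j)$ for all $a\ge0$. Consider the vector passed to a child $B_c$ in (1). For $D=\varnothing$ it is zero. For $D=\{s\}$ it is a multiple of $P_{\{s\},B_c}$, whatever $\theta$ is. For $|D|=2$ there is one vector for each vector needed at $B$. So $B_c$ needs at most two more vectors than $B$, and a block of depth $t$ needs at most $2t+1$.

In case 2, the choice $D=\varnothing$ passes on $\iota|_{B_c}$, and $D=B$ passes on one vector for each vector needed at $B$. A block of depth $t$ needs at most $t+1$ vectors.

Each of these vectors is the mass entering a block after a sequence of fully selected blocks, started from $\iota$ or from a row of $P$. It is thus obtained from one linear system whose coefficients come from the input, and has polynomial bit length. Each value $V(B,\theta,j)$ is the scalar product of such initial masses with the reachability probabilities of a subsystem, and also has polynomial bit length.

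Finally, evaluate (1) from the leaves upwards for $0\le j\le|S|$. For fixed $\theta$ and $D$, the maximum over $j_1,\dots,j_r$ is found by adding one child at a time and keeping the best sum for each total budget. This takes polynomial time. ∎

## B Proofs for Section 4

**Proof of Proposition 4.** Membership in NP is clear. The partition problem asks whether positive integers $s_1,\dots,s_n$ can be given signs so that they sum to zero, and is NP-complete [13]. After doubling, we may assume that all $s_g$ are even. Put $U=\sum_g s_g$, $A=7n^2U$ and $m=2n$.

An index $i\in[m]$ has *group* $g=\lceil i/2\rceil$ and *value* $t=(-1)^is_g$. Define

$$a_i=A+t,\qquad b_i=2Ag-t,\qquad c_i=C+A^2(2g-g^2)+At\Big(g-1-2\sum_{h=g+1}^nh\Big).$$

Here $C$ is the least nonnegative integer that makes every $c_i$ positive. The numbers $a_i$ and $b_i$ are positive because $|t|<A$. Set

$$\Theta=nC+A^2\sum_{r=1}^nr^2+\frac12\sum_{g=1}^ns_g^2 .$$

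Let $X=\{i_1<\dots<i_n\}$, and let $g_r$ and $t_r$ be the group and value of $i_r$. Then

$$\sum_{p<r}a_{i_p}b_{i_r}=2A^2\sum_r(r-1)g_r-A\sum_r(r-1)t_r+2A\sum_rt_r\sum_{p>r}g_p-\sum_{p<r}t_pt_r .$$

Adding $\sum_r c_{i_r}$ and using $2rg-g^2=r^2-(g-r)^2$ gives

$$Q(X)-\Theta=-A^2\sum_r(g_r-r)^2+A\sum_rt_re_r+\frac12\Big(\sum_rt_r^2-\sum_gs_g^2\Big)-\frac12\Big(\sum_rt_r\Big)^2,$$

where

$$e_r=g_r-r+2\sum_{p>r}g_p-2\sum_{h=g_r+1}^nh .$$

Suppose $g_r\ne r$ for some $r$. Both sums in $e_r$ lie in $[0,n^2]$, so $|e_r|\le3n^2$. Each group occurs at most twice, so $\sum_r|t_r|\le2U$ and $\sum_rt_r^2\le2U^2$. Hence

$$Q(X)-\Theta\le-A^2+6n^2UA+U^2=-7n^4U^2+U^2<0 .$$

Suppose instead that $g_r=r$ for all $r$. Such sets $X$ correspond exactly to the choices of signs $t_r=\pm s_r$. All $e_r$ vanish, and $Q(X)-\Theta=-\frac12(\sum_rt_r)^2$. So $Q(X)\ge\Theta$ is attainable exactly if some signed sum is zero. ∎

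**Proof of Lemma 5.** We have

$$(1,1)u_i=1,\qquad v_iu_j=\varepsilon+\varepsilon^3a_ib_j+\varepsilon^4c_i,\qquad \tfrac12v_i(1,1)^{\mathsf T}=\varepsilon+\varepsilon^4c_i .$$

Expanding the matrix product gives a sum over the nonempty subsets of $X$:

$$F(X)=1+\sum_{\{j_1<\dots<j_r\}\subseteq X}(\varepsilon+\varepsilon^4c_{j_r})\prod_{p<r}\big(\varepsilon+\varepsilon^3a_{j_p}b_{j_{p+1}}+\varepsilon^4c_{j_p}\big).$$

This shows monotonicity. Regard the right side as a polynomial in $\varepsilon$. Each factor has coefficient sum at most $3H^2$, so the total coefficient sum is at most $(1+3H^2)^m\le W$. By $(\ast)$ with $d=0$, we get $F(X)<3/2$.

Choosing the term $\varepsilon$ in every factor yields, together with the constant 1, the sum $(1+\varepsilon)^{|X|}$. The only other terms of degree at most 4 are $\varepsilon^4c_i$, from the subsets $\{i\}$, and $\varepsilon^4a_ib_j$, from the subsets $\{i<j\}$. By $(\ast)$ with $d=4$,

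$$0\le F(X)-(1+\varepsilon)^{|X|}-\varepsilon^4Q(X)<\varepsilon^4/2 .$$

Since $Q(X)$ and $\Theta$ are integers, the claimed equivalence follows. The bounds $1<\tau\le F([m])$ follow from $1\le n\le m$ and $\Theta\le Q([m])$. ∎

**Proof of Lemma 6.** Define the *weight* of an edge between layers to be its probability in an idle step, and twice its probability otherwise. Each gap has $2\ell+2$ steps that are not idle. Including the edge from $s_0$, a goal path therefore has probability $\kappa/2$ times its weight.

Track edges have weight 1. Entering lane $i$ at $p_j$ and continuing to $z_1$ has weight $2^{-j}$. Summing over the binary digits, the total weights from the two states of the preceding separating layer to $z_1$ are the entries of $u_i$.

Going from $z_1$ to $q_j$ and leaving the lane there has weight $2^{-(j-1)}\cdot\frac12=2^{-j}$. So the total weights from $z_1$ to the two states of the next separating layer are the entries of $v_i$.

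A path across gap $i$ either stays on its track, or enters the lane once and traverses the whole core. In $T_X$, the matrix of total weights across the gap is thus $\mathbf I+u_iv_i$ if $i\in X$, and $\mathbf I$ otherwise. Multiplying these matrices proves the lemma. ∎

**Proof of Lemma 7.** If $|X|=n$ and $Q(X)\ge\Theta$, then $T_X$ has $k_0$ states and is a witness by Lemmas 5 and 6.

Conversely, let $T$ be a witness with $|T|\le k_0+\Delta$. It contains $s_0$ and the goal. If it missed a track state, it would lose the goal path that follows this track throughout, which has probability $\kappa/2$. This would give

$$f(T)\le\kappa F([m])-\kappa/2<\kappa<\lambda_0 .$$

So $T$ contains all of $T_\varnothing$, except possibly some of the $2\ell m$ states $p_j$ and $q_j$.

Let $X$ be the set of lanes whose cores lie entirely in $T$. Counting states gives

$$|T_\varnothing|-2\ell m+|X|L\le|T_\varnothing|+nL+\Delta .$$

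Since $L>2\ell m+\Delta$, we get $|X|\le n$. Extend $X$ to a set $X'$ of size $n$. A goal path that meets a lane contains its whole core, so every goal path in $T$ lies in $T_{X'}$. Hence $\kappa\tau\le f(T)\le\kappa F(X')$, and Lemma 5 gives $Q(X')\ge\Theta$. ∎

**Proof of Lemma 9.** Consider $\mathcal M_2$ first. Give weight 1 to starting in $x_1$ and to each track edge, and weight $\mu_i$ to starting in $z_i$. Give the edges $x_i\to z_i$, $z_i\to x'_i$ and $z_i\to g_i$ the weights $\beta_i$, $\alpha_i$ and $\nu_i$.

By induction, the probability of a path is its weight times $2^{-i}$ if it ends in $x_i$ or $z_i$, times $2^{-i-1}$ if it ends in $x'_i$, and times $2^{-m-1}$ if it ends in $g_i$. So $\Phi(T)=2^{m+1}f(T)$ is the total weight of the goal paths in $T$.

Suppose $T$ contains the track. Let $Y=\{i: z_i\in T\}$ and $X=\{i\in Y:g_i\in T\}$. The track itself has weight 1. For $\{j_1<\dots<j_r\}\subseteq Y$, consider the goal paths in $T$ whose $z$-states are exactly $z_{j_1},\dots,z_{j_r}$. The total weight of arriving in $z_{j_1}$ is $\mu_{j_1}+\beta_{j_1}=\varepsilon$. These paths therefore have total weight

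$$\varepsilon\cdot\prod_{p<r}\big(\varepsilon^4a_{j_p}b_{j_{p+1}}\big)\cdot\begin{cases}\varepsilon+\varepsilon^5c_{j_r}&\text{if }j_r\in X,\\ \varepsilon^2a_{j_r}&\text{otherwise.}\end{cases}$$

Thus $\Phi(T)$ is a polynomial in $\varepsilon$ with nonnegative coefficients of sum at most $(1+2H^2)^m\le W$. By $(\ast)$, we have $\Phi(S)<3/2$ and

$$\Phi(T)<1+\big(|X|+\tfrac12\big)\varepsilon^2.\tag{4}$$

If $Y=X$, then $(\ast)$ also gives

$$0\le\Phi(T)-1-|X|\varepsilon^2-\varepsilon^6Q(X)<\varepsilon^6/2.\tag{5}$$

If $|X|=n$ and $Q(X)\ge\Theta$, then by (5) the track together with the states $z_i,g_i$ for $i\in X$ is a witness with $2m+2n$ states.

Conversely, let $T$ be a witness with at most $2m+2n$ states. If it missed a track state, we would have $\Phi(T)\le\Phi(S)-1<1$. So it contains all $2m$ track states. By (4), $|X|\ge n$. The size bound now forces $|X|=n$ and $Y=X$. By (5) and integrality, $Q(X)\ge\Theta$.

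Now consider $\mathcal M'_2$. The cycle $z_ix_iz_i$ has probability $\alpha_i\beta_i/(1+\alpha_i\beta_i)$, and summing over any number of repetitions gives a factor $1+\alpha_i\beta_i$. From $z_i$, the block $\{x_i,z_i\}$ is therefore left towards $x'_i$ with probability $\alpha_i/2$ and towards $g_i$ with probability $2^{i-m-1}\nu_i$, exactly as in $\mathcal M_2$. So the two chains have the same value $f(T)$ whenever $T$ contains the track. The track itself also has the same probability in both. The argument above uses nothing else. ∎

## C Proofs for Section 5

**Proof of Lemma 11.** We use the following formula [8, Chapter 6, §3]. Consider a finite stochastic chain that reaches an absorbing state almost surely from every state. A *forest* selects one successor for each non-absorbing state without creating a cycle or loop. Its weight is the product of the selected transition probabilities. The probability of absorption in $a$ from $s$ is the total weight of the forests in which $s$ leads to $a$, divided by the total weight of all forests.

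Suppose two such chains differ in at most $r$ rows, and these rows are $\rho$-close. Then every forest weight changes by a factor of at most $\rho^r$, so the absorption probabilities are $\rho^{2r}$-close.

Fix $u\in\partial R'$ and consider the experiment from $u$ that defines $\sigma_{R',Z}(T\cup U)$. Keep the current flag as part of the state, and contract each stay in $R$ into a single transition. The result is a finite absorbing chain. Its non-absorbing states are a start state and the pairs in $(U\setminus\mathrm{Goal})\times\{0,1\}$. Its absorbing states are the pairs of an outcome and a flag, and one state for a discarded experiment.

Each transition probability is the sum of a nonnegative number independent of $T$ and a fixed selection of entries of $\sigma_{R,Z}(T)$. Such entries occur only in the row of the start state and in the rows of the two copies of states in $\partial R$. Replacing $T$ by $T'$ thus changes at most $2|\partial R|+1$ rows, each into a $\rho$-close row. The entries of $\sigma_{R',Z}$ for $u$ are absorption probabilities of this chain, and the claim follows. ∎

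**Proof of Lemma 12.** Put $Z=S\setminus E$. For fixed $w$, a nice tree decomposition of width at most $w$ of the graph induced by $R$ can be computed in polynomial time [5, 7]. Its root and leaves have empty bags. Every inner node introduces one state, forgets one state, or joins two children with equal bags.

Let $R_t$ be the set of states forgotten at or below node $t$. It is empty at a leaf and equals $R$ at the root. At an inner node it is the disjoint union of the sets of the children, together with the state forgotten at $t$, if there is one. All neighbours of $R_t$ in $R\setminus R_t$ lie in the bag of $t$, so $|\partial R_t|\le b':=b+w+1$.

Let $J$ be the number of nodes and put

$$\rho=1+\frac{\delta}{2J(4b'+2)} .$$

Call two subsets of $R_t$ *equivalent* if they have the same size and their signatures $\sigma_{R_t,Z}$ agree after each nonzero entry is rounded down to a power of $\rho$.

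Let $p$ be the least positive transition, initial or missing probability. A nonzero signature entry is at least $p^{2N+1}$, because some path contributing to it repeats no pair of state and flag. A signature has a bounded number of entries. Hence the number of equivalence classes is polynomial in the input length and $1/\delta$. Each signature is computed exactly by solving a linear system.

We build families $\mathcal F_t$ from the leaves upwards, starting with $\{\varnothing\}$. The candidates at $t$ are the unions of one member from each child's family. If $t$ forgets $s$, we take these unions with $s$ added, and also without $s$ if $s\notin E$. We keep one candidate from each equivalence class. This takes polynomial time, and the family at the root is the output.

Now let $E\cap R\subseteq T\subseteq R$. Visit the nodes so that children precede parents, and modify $T$ along the way. When $t$ is visited, the current set $T\cap R_t$ is a candidate at $t$. Replace it by the kept member of its class. This preserves $|T|$ and, by Lemma 11, changes $\sigma_{R,Z}(T)$ by a factor of at most $\rho^{4b'+2}$ in each entry. The final set belongs to the root family, and the total factor is at most

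$$\rho^{J(4b'+2)}\le \exp(\delta/2)\le1+\delta .\qquad∎$$

**Proof of Lemma 14.** Root a tree decomposition of width at most $w$. While more than $k/q$ states of $T^*$ remain, choose a lowest node $t$ such that the bags at or below $t$ contain more than $k/q$ remaining states of $T^*$. Add the bag of $t$ to $K$, and discard all states in the bags at or below $t$. There are fewer than $q$ rounds, so $|K|\le q(w+1)$.

A state outside $K$ that is discarded at $t$ occurs only in the subtree of one child of $t$. All its neighbours occur in that subtree too, so they are discarded no later. It follows that each component left after removing $K$ is either never discarded, or is discarded in a single round and lies in the subtree of a single child. In both cases it contains at most $k/q$ states of $T^*$. ∎

**Proof of Lemma 15.** The sets $T$ and $T^*$ agree on $K$, so $s$ lies in some region $R_j$. Put

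$$T'=(T^*\setminus R_j)\cup(T\cap R_j),\qquad T^+=T^*\cup(T\cap R_j).$$

Then $|T^+|\le k+k_j\le(1+\eta)k$.

Take $Z=\{s\}$. For $i\ne j$, the region $R_i$ contains no marked state, so $\sigma_{R_i,Z}=\sigma_{R_i,\varnothing}$. By admissibility, the signatures of $T\cap R_i$ and $T^*\cap R_i$ are 8-close. We pass from $T$ to $T'$ by exchanging these regions one at a time. Lemma 11 with $R'=S$ and equation (2) give

$$f(T')-f(T'\setminus\{s\})\ \ge\ \frac{f(T)-f(T\setminus\{s\})}{\Gamma}.$$

The set $T^+$ contains all goal paths in $T^*$, which avoid $s$. It also contains all goal paths in $T'$ that visit $s$. Adding the probabilities of these two disjoint sets of paths proves the lemma. ∎

**Proof of Theorem 16.** There are polynomially many choices for $K$, the cut points, $T^*\cap K$ and the numbers $k_j$. Each entry of a vector $\sigma_j$ has polynomially many possible values, by the lower bound $p^{2N+1}$ in the proof of Lemma 12. The total number of entries is bounded by a constant, so there are polynomially many guesses. Each round takes polynomial time by Lemma 12, since $q$ and $\Gamma$ are constants.

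Only witnesses are recorded. It therefore suffices to show that the correct guess records one. We prove that, for this guess, every round that starts with $E\subseteq T^*$ and fails in step 1 adds a new state of $T^*$ to $E$. This can happen at most $N$ times.

Consider such a round. The set $E$ belongs to the family in step 1, because it is the only superset of $E$ of its size. Also $|E|\le k$. As step 1 fails, the deficit $d=\lambda-f(E)$ is positive.

Replace each part $T^*\cap R_j$ by its representative in $\mathcal F(R_j,E,1)$, and call the result $T^0$. Summing over the flag preserves 2-closeness, so $T^0$ is admissible. Lemma 11 and equation (2), with $Z=S\setminus E$, give

$$f(T^0)-f(E)\ \ge\ \frac{f(T^*)-f(E)}{\Gamma}\ \ge\ \frac d\Gamma .$$

Hence step 2 finds an admissible set $T\supseteq E$ with $f(T)-f(E)\ge d/\Gamma$. Every goal path that lies in $T$ but not in $E$ visits one of the at most $N$ states of $T\setminus E$. The state $s$ chosen in step 3 therefore satisfies

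$$f(T)-f(T\setminus\{s\})\ \ge\ \frac{d}{\Gamma N}.$$

Suppose that $s\notin T^*$. Lemma 15 gives a set $T^+\supseteq T^*\supseteq E$ with $|T^+|\le(1+\eta)k$ and

$$f(T^+)-f(E)\ \ge\ \Big(1+\frac1{\Gamma^2N}\Big)d .$$

By (3), the family in step 1 contains a set $T'$ of the same size with $f(T')-f(E)\ge d$. This set is a witness, which contradicts the failure of step 1. So $s\in T^*$, as required. ∎
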